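\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WP}{W-PIR$^{\#}$}

\begin{document}

\title{Weakly Private Information Retrieval with Size-Limited Answers:\\ Optimal Codes for Every Symmetric Leakage Metric\\ and Every Trust Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fundamental limits of weakly private information retrieval of one of $K$ messages from $N$ non-colluding servers that are trusted to different degrees. Call a code size-limited if no answer is longer than a message, and no answer is longer than $1/(N-1)$ of a message when several servers answer. For two servers this is the customary assumption that an answer is no longer than a message. We prove that every size-limited code, linear or not, is dominated by a \WP{} code of Zhao, Huang, Zhou and Tian. The download cost does not increase, and neither does the leakage to any server under any metric that respects data processing and random relabeling of the messages. For mutual information (MI) leakage, we then determine the exact tradeoff of size-limited codes, for all $N$, $K$ and trust weights, through an explicit one-parameter recursion. For $N\ge3$ the size limit cannot be dropped: at small download cost, a code with longer answers strictly outperforms every \WP{} code. With no limit on answer sizes, we determine the least total MI leakage exactly for $K=2$, and to within $3NK^{-1/3}$ nats for all $K$ when $N\ge3$.
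\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user downloads one of $K$ messages replicated on $N$ servers while hiding its index from each server. Sun and Jafar \cite{SJ} showed that the least download per message symbol is $D^*=1+N^{-1}+\cdots+N^{-(K-1)}$. The TSC code of Tian, Sun and Chen \cite{TSC} attains this cost with messages of only $N-1$ symbols.

Weakly private information retrieval (W-PIR) lowers the download by letting the servers learn something about the index. The leakage has been measured by differential privacy \cite{Toledo,Samy,ZhaoDP}, by maximal leakage (Max-L) \cite{Zhou,Lin}, and by mutual information (MI) and worst-case leakage \cite{Lin}. Most known codes reweight the retrieval patterns of the TSC code, and Qian et al.\ \cite{Qian} added a direct download from a single server. Zhao, Huang, Zhou and Tian \cite{Zhao} developed this into the \WP{} family for unequally trusted servers. They optimized the family under Max-L, and under MI with equal trust. For MI with unequal trust they gave numerical results and a time-sharing conjecture.

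These are optimality statements within one construction, as are the recent converses for Sun--Jafar-type codes in \cite{Anand}. Less is known about general codes. The single-server problem is solved \cite{LinSingle}, and there is a capacity result for a converse-induced metric \cite{Chen}. For several servers, Lin et al.\ \cite{Lin} proved a converse under a restriction on query and answer sizes. Under MI they obtained the capacity for $N=K=2$ when only one server is allowed to learn anything. To our knowledge, no exact multi-server MI tradeoff was known for any $K\ge3$ or any $N\ge3$.

In this work we compare codes directly, without first choosing a metric. We consider \emph{size-limited} codes (Definition~\ref{def:size}), which for $N=2$ are all codes whose answers are no longer than a message. Theorem~\ref{thm:main} shows that, after a random relabeling of the messages, each server of such a code can simulate the query it would receive in a certain \WP{} code with no larger download. This one \WP{} code is therefore at least as good at every server and under all the metrics above. Theorem~\ref{thm:MI} gives the resulting MI tradeoff for arbitrary trust weights, and the conjecture of \cite{Zhao} follows. We then turn to unrestricted answers. For $N\ge3$ we show that \WP{} is no longer optimal under MI. We find the least total MI leakage exactly for two messages, and up to an error that vanishes with $K$ when $N\ge3$.

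Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:code} describes the codes used for achievability. Sections~\ref{sec:gen}, \ref{sec:MI} and \ref{sec:free} treat general metrics, the MI metric, and unrestricted answers, respectively. Section~\ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Information Retrieval Systems}

Let $N,K\ge2$, and write $[a:b]=\{a,\ldots,b\}$. The messages $W_1,\ldots,W_K$ are independent and uniform on $\mathcal X^L$, where $\mathcal X$ is a finite alphabet with at least two symbols. Every server stores all of them. We write $W_S=(W_k)_{k\in S}$.

The desired index $M$ is uniform on $[1:K]$. The user draws queries $(Q_1,\ldots,Q_N)$ from a finitely supported distribution that depends on $M$. The index and the queries are independent of the messages. We discard queries of probability zero and regard the query sets of different servers as disjoint. On receiving $q$, a server returns $A^{(q)}\in\mathcal X^{\ell(q)}$, an arbitrary function of the messages, where $\ell(q)\ge0$. We require exact recovery: whenever $(M,Q_1,\ldots,Q_N)=(k,q_1,\ldots,q_N)$ has positive probability, $W_k$ is a function of $A^{(q_1)},\ldots,A^{(q_N)}$. We call such a tuple a \emph{retrieval}. The download cost is
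\[
D=\max_k\ \frac1L\,\Eb\Big[\sum_{n=1}^N\ell(Q_n)\,\Big|\,M=k\Big].
\]
All results remain true with the average over $k$ in place of the maximum.

\begin{definition}\label{def:size}
A code is \emph{size-limited} if every answer has length at most $L$ and, in each retrieval with two or more nonempty answers, every answer has length at most $L/(N-1)$.
\end{definition}

For $N=2$ this only says $\ell(q)\le L$, the answer-size assumption of the converse in \cite{Lin} (see \cite[Remark~2]{Zhao}). For $N\ge3$ it is stronger. The class contains the Sun--Jafar code, the TSC code and all \WP{} codes. It does not restrict the message length or the form of the answer functions.

\subsection{Leakage Metrics}

Server $n$ observes $M$ through the channel $V_n(q|k)=\Pb(Q_n=q|M=k)$. A \emph{garbling} of a channel is its composition with a further channel \cite{Blackwell}. The \emph{symmetrization} $V^{\rm sym}$ of $V$ acts as follows. On input $k$, it draws a uniform permutation $\sigma$ of $[1:K]$, draws $Q$ from $V(\cdot|\sigma(k))$, and outputs $(\sigma,Q)$.

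\begin{definition}
A function $\Lc$ of channels is a \emph{symmetric leakage metric} if it increases neither under garbling nor under symmetrization.
\end{definition}

Examples are the MI $I(M;Q)$, the Max-L $\log\sum_q\max_kV(q|k)$, the worst-case leakage $\max_q[\log K-H(M|Q=q)]$, the differential privacy parameter $\epsilon$, and the least $\delta$ of $(\epsilon,\delta)$-differential privacy at a fixed $\epsilon$. Leakage is measured in nats, and $\rho_n=I(M;Q_n)$.

\subsection{The Decoding Inequality}

For a query $q$ and a set $S\subseteq[1:K]$, let
\[
h_q(S)=\frac{H(A^{(q)}|W_S)}{L\log|\mathcal X|}.
\]
This function is nonincreasing in $S$, and $0\le h_q(S)\le\ell(q)/L$. The next lemma is the basic step of the converse in \cite{SJ}, stated for fixed queries.

\begin{lemma}\label{lem:SJ}
For every retrieval $(k,q_1,\ldots,q_N)$, every $S\not\ni k$ and every $n$,
\begin{equation}\label{eq:SJ}
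\sum_{m=1}^Nh_{q_m}(S)\ge1+h_{q_n}(S\cup\{k\}).
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the tuple of answers. Since $A$ determines $W_k$,
\[
\sum_mH(A^{(q_m)}|W_S)\ge H(A|W_S)=H(W_k)+H(A|W_{S\cup\{k\}})\ge H(W_k)+H(A^{(q_n)}|W_{S\cup\{k\}}).\qedhere
\]
\end{proof}

\section{Layered \WP{} Codes}\label{sec:code}

\subsection{The Code Construction}

We use the \WP{} codes of \cite{Zhao} in which the probability of a retrieval pattern depends on its interference only through the Hamming weight. Unlike the reduced codes of \cite{Qian,Zhao}, they may treat the servers differently.

Let $L=N-1$, give $\mathcal X$ the structure of an abelian group, and put $W_i[0]=0$. The answer to a nonzero query $q\in[0:N-1]^K$ is the symbol $\sum_iW_i[q_i]$. The answer to the zero vector is empty, and the answer to the escape query $\#_k$ is $W_k$.

An \emph{allocation} consists of nonnegative numbers $t_n$ and $\beta_{n,j}$, for $n\in[1:N]$ and $j\in[0:K-1]$, with total sum one. The corresponding \emph{layered code} retrieves $W_k$ as follows.
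\begin{itemize}
\item With probability $t_n$, server $n$ receives $\#_k$ and the others receive the zero vector.
\item With probability $\beta_{n,j}$, server $n$ receives a vector $f$ chosen uniformly among those with weight $j$ and $f_k=0$. The other servers receive, in uniformly random order, the $N-1$ vectors obtained by changing $f_k$.
\end{itemize}
In the second case the user subtracts the answer of server $n$, if there is one, from the other answers. The code is size-limited, and
\begin{equation}\label{eq:D}
D=1+\frac{x}{N-1},\qquad x=\sum_{n=1}^N\sum_{j=1}^{K-1}\beta_{n,j}.
\end{equation}
The perfectly private TSC code corresponds to $t_n=0$ and
\begin{equation}\label{eq:private}
\beta_{n,j}=\beta^\circ_j:=\binom{K-1}{j}\frac{(N-1)^j}{N^K}.
\end{equation}

\subsection{The Channel Seen by a Server}

Put $\beta_{n,K}=0$ and
\begin{equation}\label{eq:alpha}
\alpha_{n,j}=\sum_{m\ne n}\beta_{m,j-1},\qquad j\in[1:K].
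\end{equation}
Given $M=k$, the query of server $n$ is distributed as in Table~\ref{tab:view}.

\begin{table}[h]
\centering
\caption{The query of server $n$ in a layered code, given $M=k$. Here $j\in[1:K]$.}\label{tab:view}
\smallskip
\begin{tabular}{|l|l|}
\hline
Query & Probability\\ \hline
$\#_k$ & $t_n$\\
the zero vector & $\beta_{n,0}+\sum_{m\ne n}t_m$\\
a uniform vector of weight $j$ whose support contains $k$ & $\alpha_{n,j}$\\
a uniform vector of weight $j$ whose support avoids $k$ & $\beta_{n,j}$\\ \hline
\end{tabular}
\end{table}

After a vector of weight $j\in[1:K-1]$, the posterior of $M$ gives mass $\alpha_{n,j}/(\alpha_{n,j}+\beta_{n,j})$ to the support. It is constant on the support and constant on its complement. Vectors of weight $0$ or $K$ reveal nothing. Hence
\begin{align}
\rho_n&=t_n\log K+\sum_{j=1}^{K-1}\Phi_j(\alpha_{n,j},\beta_{n,j}),\label{eq:rho}\\
\Phi_j(a,b)&:=a\log\frac{Ka}{j(a+b)}+b\log\frac{Kb}{(K-j)(a+b)},\notag
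\end{align}
where terms with a zero coefficient vanish. Each $\Phi_j$ is continuous, convex and homogeneous of degree one.

\section{W-PIR: The General Leakage Setting}\label{sec:gen}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $N,K\ge2$. For every size-limited code with download cost $D$ and channels $V_1,\ldots,V_N$, there is a layered code with download cost at most $D$ whose channel to server $n$ is a garbling of $V_n^{\rm sym}$, for every $n$. In particular, its leakage to each server is no larger under every symmetric leakage metric.
\end{theorem}

Each server may thus have its own symmetric metric and its own leakage budget. The least download of a size-limited code is always found by optimizing the $N(K+1)$ numbers of an allocation.

The proof lets each server turn its query into a random list of indices, which plays the role of the support of a TSC query. The lists must obey the conservation law \eqref{eq:alpha}. We impose this law by a recursive definition, and then show that the weights it produces add up to at most one.

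\subsection{From Queries to Lists}

Fix a size-limited code. Call a query \emph{long} if $\ell(q)>L/(N-1)$, and \emph{short} otherwise. In a retrieval with a long query $q$, all other answers are empty, so $A^{(q)}$ determines $W_M$. An answer of length at most $L$ cannot determine two messages, so $q$ determines $M$.

Let $t_n=\Pb(Q_n\text{ is long})$, and let $\Ec$ be the event that all queries are short. Then $\Pb(\Ec)=1-\sum_nt_n$. If $\Pb(\Ec)=0$, the theorem holds with $\beta=0$: a server maps $(\sigma,q)$ to the escape query for the desired index when $q$ is long, and to the zero vector otherwise. We therefore assume $\Pb(\Ec)>0$, and write $\Pb'$ and $\Eb'$ for probability and expectation given $\Ec$. We do not need $M$ to be uniform under $\Pb'$.

For a short query $q$, define
\[
d_q(S)=1-(N-1)h_q(S).
\]
This function is nondecreasing in $S$, and it takes values in $[0,1]$ because $q$ is short. Multiplying \eqref{eq:SJ} by $N-1$ shows that, on $\Ec$,
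\begin{equation}\label{eq:grow}
d_{Q_n}(S)\ge\sum_{m=1}^Nd_{Q_m}(S\setminus\{M\})\qquad\text{for all $n$ and all }S\ni M.
\end{equation}

For each short query $q$ of each server $n$, define weights $\mu_q(T)\ge0$, $T\subseteq[1:K]$, by recursion on $|T|$:
\[
\mu_q(\emptyset)=d_q(\emptyset),\qquad
\mu_q(T)=\Eb'\Big[\sum_{m\ne n}\mu_{Q_m}(T\setminus\{M\})\,\Big|\,Q_n=q,\ M\in T\Big]\quad(T\ne\emptyset).
\]
If the conditioning event has probability zero, set $\mu_q(T)=0$. With $p_q(T)=\Pb'(Q_n=q,\,M\in T)$, we have for every $T$, including $T=\emptyset$,
\begin{equation}\label{eq:flow}
p_q(T)\mu_q(T)=\Eb'\Big[\one\{Q_n=q,\,M\in T\}\sum_{m\ne n}\mu_{Q_m}(T\setminus\{M\})\Big].
\end{equation}

\begin{lemma}\label{lem:mass}
For every short query $q$ and every $S\subseteq[1:K]$,
\[
F_q(S):=\sum_{T\subseteq S}\mu_q(T)\le d_q(S).
\]
In particular, $\sum_T\mu_q(T)\le1$.
\end{lemma}

\begin{proof}
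We use induction on $|S|$, for all short queries at once. Let $q$ belong to server $n$. If $p_q(S)=0$, then $\mu_q(T)=0$ for every nonempty $T\subseteq S$, so $F_q(S)=d_q(\emptyset)\le d_q(S)$. This covers $S=\emptyset$.

Suppose $p_q(S)>0$. By \eqref{eq:grow} and the induction hypothesis,
\[
p_q(S)\,d_q(S)\ge\Eb'\Big[\one\{Q_n=q,\,M\in S\}\sum_{m=1}^NF_{Q_m}(S\setminus\{M\})\Big].
\]
In the term $m=n$, a set $T\subseteq S$ is counted exactly when $M\in S\setminus T$. This term therefore equals
\[
\sum_{T\subseteq S}p_q(S\setminus T)\,\mu_q(T).
\]
In the terms $m\ne n$, write each subset of $S\setminus\{M\}$ uniquely as $T\setminus\{M\}$ with $M\in T\subseteq S$. By \eqref{eq:flow}, these terms add up to
\[
\sum_{T\subseteq S}p_q(T)\,\mu_q(T).
\]
Since $p_q(S\setminus T)+p_q(T)=p_q(S)$, we obtain $p_q(S)d_q(S)\ge p_q(S)F_q(S)$.
\end{proof}

Unrolled, this induction removes the indices of $S$ in a random order. Averaging over random orders is a familiar device in extremal combinatorics and in lower bounds for two-query locally decodable codes. Here each index is drawn from the posterior of the current server, which is what makes the two sums combine without loss.

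\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{The output of a server.} Each server maps its query to an output using fresh randomness. A long query is mapped to $\#_M$. A short query $q$ is mapped to the list $T$ with probability $\mu_q(T)$, and we call such a list \emph{regular}. With the remaining probability, which is nonnegative by Lemma~\ref{lem:mass}, it is mapped to a \emph{padding} list that contains each index independently with probability $1-1/N$. A query with an empty answer has $\mu_q(\emptyset)=1$, so it always gives the empty list.

\emph{The allocation.} Let $\alpha'_{n,j}$ be the $\Pb'$-probability that server $n$ outputs a regular list of size $j$ containing $M$. Let $\beta'_{n,j}$ be the same probability for a list avoiding $M$. Summing \eqref{eq:flow} over $q$ and over $|T|=j$ gives
\begin{equation}\label{eq:cons}
\alpha'_{n,j}=\sum_{m\ne n}\beta'_{m,j-1},\qquad j\in[1:K].
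\end{equation}
The $\Pb'$-probability that the list of server $n$ is regular is thus $B=\sum_{m,j}\beta'_{m,j}$, which does not depend on $n$.

Whatever the value of $M$, a padding list has size $j$ and avoids $M$ with probability $\beta^\circ_j$, as defined in \eqref{eq:private}. It has size $j$ and contains $M$ with probability $(N-1)\beta^\circ_{j-1}$. Define
\[
\beta_{n,j}=\Pb(\Ec)\big(\beta'_{n,j}+(1-B)\beta^\circ_j\big).
\]
These numbers sum to $\Pb(\Ec)$, so $(t,\beta)$ is an allocation. Define $\alpha_{n,j}$ by \eqref{eq:alpha}. By \eqref{eq:cons}, the unconditional output of server $n$ is
\begin{itemize}
\item $\#_M$, with probability $t_n$;
\item the empty list, with probability $\beta_{n,0}+\sum_{m\ne n}t_m$;
\item a list of size $j\ge1$ containing $M$, with probability $\alpha_{n,j}$;
\item a list of size $j\ge1$ avoiding $M$, with probability $\beta_{n,j}$.
\end{itemize}

\emph{The garbling.} Let $(\sigma,Q)$ be the output of $V_n^{\rm sym}$ on input $k$. The pair $(\sigma(k),Q)$ is distributed as $(M,Q_n)$. Apply the map above to $Q$, and then apply $\sigma^{-1}$ to the indices in the result. Given $\sigma(k)$, $Q$ and the result of the map, $\sigma$ is uniform among the permutations with that value at $k$. A relabeled list is therefore uniform among the sets of its size that contain $k$, or among those that avoid $k$, according to whether the original list contains $\sigma(k)$. Finally, convert a list into a vector by placing independent uniform symbols of $[1:N-1]$ on it and zeros elsewhere. These operations use only $(\sigma,Q)$, and they produce exactly the channel of Table~\ref{tab:view}.

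\emph{The download.} A long answer has length $L$. Moreover, $\beta'_{n,0}=\Eb'[d_{Q_n}(\emptyset)]$ and $\beta_{n,0}\ge\Pb(\Ec)\beta'_{n,0}$. Hence
\begin{align*}
D&\ge\sum_nt_n+\Pb(\Ec)\sum_n\Eb'[h_{Q_n}(\emptyset)]
=1-\Pb(\Ec)+\Pb(\Ec)\sum_n\frac{1-\beta'_{n,0}}{N-1}\\
&\ge1+\frac{\Pb(\Ec)-\sum_n\beta_{n,0}}{N-1}.
\end{align*}
By \eqref{eq:D}, the last expression is the download cost of the layered code.
\end{proof}

\subsection{An Example: Worst-Case Leakage with Two Servers}

Theorem~\ref{thm:main} reduces a converse to a finite calculation. We illustrate this with the worst-case leakage of \cite{Lin}. Given budgets $w_1,w_2\ge0$ and $j\in[1:K-1]$, let $P_{n,j}$ be the largest $P\in[0,1]$ with $\Phi_j(P,1-P)\le w_n$. Let $R_{n,j}=(1-P_{n,j})/P_{n,j}$, and put
\[
Z_1=1+R_{1,1}+R_{1,1}R_{2,2}+R_{1,1}R_{2,2}R_{1,3}+\cdots\qquad(K\text{ terms}).
\]
Define $Z_2$ by exchanging the two servers.

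\begin{corollary}
Among two-server codes with answers of length at most $L$ and worst-case leakage at most $w_n$ to server $n$, the least download cost is $2-1/\min\{Z_1,Z_2\}$.
\end{corollary}

\begin{proof}
It suffices to consider layered codes. Replacing $\#_k$ by the $k$-th unit vector is a garbling that keeps $D$ and moves $t_n$ into $\beta_{3-n,0}$, so we may take $t=0$. The budgets force $\beta_{n,j}\ge R_{n,j}\beta_{3-n,j-1}$, and they are met when equality holds throughout. Thus $1\ge\beta_{2,0}Z_1+\beta_{1,0}Z_2$, and every nonnegative pair $(\beta_{1,0},\beta_{2,0})$ that gives equality is attained. Since $D=2-\beta_{1,0}-\beta_{2,0}$, the claim follows.
\end{proof}

\section{W-PIR: The Mutual Information Setting}\label{sec:MI}

\subsection{Main Result}

As in \cite{Zhao}, trust is described by weights $0<\gamma_1\le\cdots\le\gamma_N$, and the objective is $\sum_n\gamma_n\rho_n$. For a parameter $\nu\ge0$, set $v_{n,K}=1$ and compute, for $j=K-1,\ldots,1$,
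\begin{equation}\label{eq:rec}
u_{n,j}=\exp\Big(-\frac{\nu+\sum_{m\ne n}\gamma_m\log v_{m,j+1}}{\gamma_n}\Big),\qquad
v_{n,j}=\frac{K-(K-j)u_{n,j}}{j}.
\end{equation}
By induction, $0<u_{n,j}\le1\le v_{n,j}$. Define
\[
G_n(\nu)=\sum_{m\ne n}\gamma_m\log v_{m,1},\qquad
G(\nu)=\min\{\gamma_1\log K,\ G_1(\nu),\ldots,G_N(\nu)\}.
\]

\begin{theorem}\label{thm:MI}
Let $N,K\ge2$, $D\ge1$ and $x=(N-1)(D-1)$. The least value of $\sum_n\gamma_n\rho_n$ over size-limited codes with download cost at most $D$ is
\begin{equation}\label{eq:MI}
\rho^*(D)=\sup_{\nu\ge0}\big\{(1-x)\,G(\nu)-x\nu\big\}.
\end{equation}
It is attained by a layered code.
\end{theorem}

By Theorem~\ref{thm:main} and the convexity of \eqref{eq:rho}, the budgets $(D,\rho_1,\ldots,\rho_N)$ that size-limited codes can meet form a closed convex set. As the weights vary, \eqref{eq:MI} therefore describes this entire region.

\begin{remark}
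(Connections to the conjecture in \cite{Zhao}.) It was conjectured there that, with unequal weights, the best \WP{} code time-shares between a direct download and a reweighted TSC code without escape queries. Every \WP{} code is size-limited, so by Theorem~\ref{thm:main} a layered code is optimal. By \eqref{eq:D}, \eqref{eq:rho} and the homogeneity of $\Phi_j$, a layered code has the same cost and leakage as the time-sharing between its $t$-part and its $\beta$-part. Moving all of $t$ to server~1 does not increase the objective. This proves the conjecture. With equal weights, Theorem~\ref{thm:main} also shows that the best \WP{} tradeoff, studied in \cite{Qian,Zhao}, is optimal among all size-limited codes.
\end{remark}

\subsection{Proof of Theorem \ref{thm:MI}}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to minimize over allocations. We use the standard variational bound on MI, as in \cite{Blahut}. If $u,v>0$ and $jv+(K-j)u=K$, nonnegativity of relative entropy gives
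\begin{equation}\label{eq:var}
\Phi_j(a,b)\ge a\log v+b\log u,\qquad\text{with equality if }b=\frac{(K-j)u}{jv}\,a.
\end{equation}

\emph{Lower bound.} Fix $\nu$. Apply \eqref{eq:var} to each term of \eqref{eq:rho} with the values \eqref{eq:rec}, and substitute \eqref{eq:alpha}. In the weighted sum, the coefficient of $\beta_{n,0}$ is $G_n(\nu)$. For $j\ge1$, the coefficient of $\beta_{n,j}$ is
\[
\gamma_n\log u_{n,j}+\sum_{m\ne n}\gamma_m\log v_{m,j+1}=-\nu,
\]
where we use $v_{m,K}=1$ when $j=K-1$. If $x'\le x$ is the value of the sum in \eqref{eq:D} for the allocation, then
\begin{equation}\label{eq:line}
\sum_n\gamma_n\rho_n\ge\sum_nt_n\gamma_n\log K+\sum_n\beta_{n,0}G_n(\nu)-x'\nu\ge(1-x')G(\nu)-x'\nu.
\end{equation}
The right side is nonincreasing in $x'$. This proves that the supremum in \eqref{eq:MI} is a lower bound.

\emph{Each bound is attained at some cost.} For a server $n_0$, define a layered code $\Cc(\nu,n_0)$ as follows. Take $t=0$, $\beta_{n_0,0}=1$ and $\beta_{n,0}=0$ for $n\ne n_0$. Then set
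\[
\beta_{n,j}=\frac{(K-j)u_{n,j}}{j\,v_{n,j}}\sum_{m\ne n}\beta_{m,j-1},\qquad j=1,\ldots,K-1,
\]
and normalize the sum to one. Every use of \eqref{eq:var} is then an equality, so this code has
\begin{equation}\label{eq:tight}
\sum_n\gamma_n\rho_n=(1-x')G_{n_0}(\nu)-x'\nu.
\end{equation}
Hence \eqref{eq:line} holds with equality for $\Cc(\nu,n_0)$ if $G(\nu)=G_{n_0}(\nu)$, and for the allocation $t_1=1$ if $G(\nu)=\gamma_1\log K$.

\emph{The bounds describe the whole curve.} The objective is continuous and convex on the simplex of allocations. Its minimum is therefore attained, and it is a nonincreasing, convex, lower semicontinuous function of $x\ge0$. Such a function is the supremum of its affine minorants, all of which have nonpositive slope. The line for $\nu$ has slope $-(G(\nu)+\nu)$. It touches the graph, so it is the largest minorant with that slope. Since $G$ is continuous and nonnegative with $G(0)=0$, every nonpositive slope occurs.
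\end{proof}

\section{W-PIR: The Unrestricted Answer Setting}\label{sec:free}

\subsection{Main Results}

We now drop the size limit and keep the MI metric. In a \WP{} code, an escape query reveals the index with certainty. It is better to send it occasionally as a decoy, which requires long answers from two servers.

\begin{prop}\label{prop:better}
Let $N\ge3$ and $K\ge2$, and fix any positive weights. For every $D>1$ close enough to $1$, some code with download cost $D$ and answers of length at most $L$ has weighted leakage strictly below $\rho^*(D)$. It thus outperforms every \WP{} code.
\end{prop}

\begin{proof}
Run on servers 1 and 2 the two-server layered code with $\beta_{2,0}=1-\varepsilon$ and $\beta_{1,1}=\varepsilon$. Send the other servers a fixed query with an empty answer. Then $D=1+\varepsilon$. With $H_b$ the binary entropy function, \eqref{eq:rho} gives
\[
\rho_1=\log K-H_b(\varepsilon)-\varepsilon\log(K-1),\qquad\rho_2=\varepsilon\log(K/2).
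\]
In the $N$-server recursion \eqref{eq:rec}, $v_{m,1}\to K$ as $\nu\to\infty$. Since $N\ge3$, some $\nu_0$ has $G(\nu_0)=\gamma_1\log K$. Thus
\[
\rho^*(1+\varepsilon)\ge\gamma_1\log K-(N-1)(\gamma_1\log K+\nu_0)\,\varepsilon.
\]
The claim follows because $H_b(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.
\end{proof}

For two messages and equal weights, no further codes are needed. For $r\ge2$ and $\lambda\ge0$, let $\eta_r(\lambda)$ be the unique root $\eta$ of
\begin{equation}\label{eq:eta}
e^{\eta/(r-1)}+e^{\eta-\lambda/(r-1)}=2.
\end{equation}
The left side increases in $\eta$, and the root lies in $[0,\lambda/(r-1)]$.

\begin{theorem}\label{thm:two}
Let $K=2$, $N\ge2$ and $D\ge1$. The least value of $\sum_n\rho_n$ over all codes with download cost at most $D$ is
\[
\sup_{\lambda\ge0}\big\{\min\{\eta_2(\lambda),\eta_N(\lambda)\}-\lambda(D-1)\big\}.
\]
It is attained by time-sharing between a layered code on all $N$ servers and a layered code on two of them.
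\end{theorem}

For example, let $N=3$, $K=2$ and $D=1.1$, with all weights equal to one. The best \WP{} code has total leakage about $0.448$ nats, given by $e^{-\nu}=2-\sqrt2$ in \eqref{eq:MI}. The optimum over all codes is $\log2-H_b(0.1)\approx0.368$ nats, given by $\lambda=\log9$.

The advantage of long answers vanishes as the number of messages grows.

\begin{theorem}\label{thm:large}
Let $N\ge3$ and $K\ge2$. Every code with download cost $D$ satisfies
\begin{equation}\label{eq:large}
\sum_n\rho_n\ge\big(N-(N-1)D\big)\log K-3NK^{-1/3}.
\end{equation}
Conversely, let $1\le D\le N/(N-1)$. Any nonnegative leakages $\rho_1,\ldots,\rho_N$ with sum $(N-(N-1)D)\log K$ are attained by a layered code with download cost at most $D$.
\end{theorem}

The two converses share two ingredients. First, for any real numbers $a_q(k)$,
\begin{equation}\label{eq:DV}
\rho_n\ge\Eb[a_{Q_n}(M)]-\max_q\log\Big(\frac1K\sum_ke^{a_q(k)}\Big).
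\end{equation}
This is the Donsker--Varadhan bound. It expresses that the relative entropy from the posterior to the distribution proportional to $e^{a_q}$ is nonnegative.

Second, let $i_q(k)=h_q(\emptyset)-h_q(\{k\})\in[0,1]$ be the normalized mutual information between $A^{(q)}$ and $W_k$. For a retrieval $(k,q_1,\ldots,q_N)$, put $\tau=\sum_nh_{q_n}(\emptyset)-1$, so that $\Eb[\tau]\le D-1$. Lemma~\ref{lem:SJ} with $S=\emptyset$ gives the first inequality below, and summing it over $n$ gives the second:
\begin{equation}\label{eq:tau}
h_{q_n}(\{k\})\le\tau\quad\text{for all }n,\qquad\sum_ni_{q_n}(k)\ge\big(1-(N-1)\tau\big)_+ .
\end{equation}
Here $y_+=\max\{y,0\}$.

\subsection{Two Messages: Proof of Theorem \ref{thm:two}}

\begin{proof}
\emph{Converse.} Fix $\lambda$, let $\eta=\min\{\eta_2(\lambda),\eta_N(\lambda)\}$, and define
\[
\kappa(y)=\lambda y-\eta\min\{(N-1)y,1\},\qquad y\ge0.
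\]
Since $0\le(N-1)\eta\le\lambda$, the function $\kappa$ is nondecreasing and convex with $\kappa(0)=0$. It is therefore superadditive. We claim that
\begin{equation}\label{eq:scalar}
e^{\eta y}+e^{-\kappa(y)}\le2,\qquad0\le y\le1.
\end{equation}
Equality holds at $y=0$. The inequality holds at $y=1/(N-1)$ because $\eta\le\eta_N(\lambda)$, and at $y=1$ because $\eta\le\eta_2(\lambda)$. The left side is convex between consecutive ones of these points, which proves the claim.

Write $\bar k=3-k$, and set $a_q(k)=\eta\,i_q(k)-\kappa(i_q(\bar k))$. With $c_k=1-e^{-\kappa(i_q(k))}\in[0,1]$, inequality \eqref{eq:scalar} gives
\[
e^{a_q(1)}+e^{a_q(2)}\le(1+c_1)(1-c_2)+(1+c_2)(1-c_1)\le2.
\]
Hence $\rho_n\ge\Eb[a_{Q_n}(M)]$ by \eqref{eq:DV}.

In any retrieval, Lemma~\ref{lem:SJ} with $S=\{\bar k\}$ gives $\sum_ni_{q_n}(\bar k)\le\tau$. By \eqref{eq:tau} and the properties of $\kappa$,
\[
\sum_na_{q_n}(k)\ge\eta\big(1-(N-1)\tau\big)_+-\kappa(\tau)=\eta-\lambda\tau.
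\]
Taking expectations yields $\sum_n\rho_n\ge\eta-\lambda(D-1)$.

\emph{Achievability.} Choose $r\in\{2,N\}$ with $\eta=\eta_r(\lambda)$. Consider the $r$-server code $\Cc(\nu,1)$ with unit weights and $\nu=\lambda/(r-1)-\eta\ge0$. By \eqref{eq:rec} and \eqref{eq:eta}, $v_{n,1}=2-e^{-\nu}=e^{\eta/(r-1)}$, so $G_1(\nu)=\eta$. If $D'$ is its download cost, \eqref{eq:tight} shows that its total leakage is
\[
\eta-(r-1)(D'-1)(\eta+\nu)=\eta-\lambda(D'-1).
\]

Applying the two-server code to each symbol with the same queries gives both families the message length $N-1$. We can time-share between them by choosing a code independently of $M$ and announcing the choice. This averages both cost and leakage. The least leakage obtained in this way is attained, and it is a nonincreasing, convex, lower semicontinuous function of $D$. For every $\lambda\ge0$, the converse line of slope $-\lambda$ touches its graph. As in the proof of Theorem~\ref{thm:MI}, the function equals the supremum of these lines.
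\end{proof}

\subsection{Many Messages: Proof of Theorem \ref{thm:large}}

Let $\theta(y)=(2y-1)_+/3$ and $b_q(k)=i_q(k)-\theta(h_q(\{k\}))$. The following estimate is proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
If $K\ge5$, every query $q$ satisfies $\sum_kK^{b_q(k)}\le K+3K^{2/3}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:large}]
For $K\le4$, the right side of \eqref{eq:large} is negative because $D\ge1$. Let $K\ge5$. For $\tau\ge1/2$,
\[
(N-1)\tau-1-N\theta(\tau)=\frac{(N-3)(\tau+1)}{3}\ge0.
\]
Hence $N\theta(\tau)\le((N-1)\tau-1)_+$ for all $\tau\ge0$. By \eqref{eq:tau}, every retrieval satisfies
\[
\sum_nb_{q_n}(k)\ge\big(1-(N-1)\tau\big)_+-N\theta(\tau)\ge1-(N-1)\tau.
\]
Apply \eqref{eq:DV} with $a_q=b_q\log K$ and sum over $n$. By Lemma~\ref{lem:exp}, each subtracted term is at most $\log(1+3K^{-1/3})\le3K^{-1/3}$. This gives \eqref{eq:large}.

For achievability, take $x=(N-1)(D-1)$, $t_n=\rho_n/\log K$ and $\beta_{n,j}=x\beta^\circ_j$. This is an allocation, and the claim follows from \eqref{eq:D} and \eqref{eq:rho}.
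\end{proof}

\section{Conclusion}\label{sec:con}

Among size-limited codes, layered \WP{} codes are optimal for every symmetric leakage metric and every distribution of trust, and their MI tradeoff is given by a one-parameter recursion. For two servers this settles the problem under the customary assumption that no answer is longer than a message. For three or more servers, longer answers strictly help under MI, by an amount that vanishes as $K$ grows.

We have not determined the exact MI tradeoff with unrestricted answers when $K\ge3$, or when $K=2$, $N\ge3$ and the weights are unequal. We also do not know whether Theorem~\ref{thm:main} holds for two servers without the size limit. The obstacle is that $d_q(\emptyset)$ can be negative for a long answer, so that the weights $\mu_q$ are no longer probabilities.

\appendix

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

\begin{proof}
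We omit the subscript $q$. The messages are independent, so $\sum_ki(k)\le h(\emptyset)$, and thus $h(\{k\})\ge\sum_{l\ne k}i(l)$. Relabel so that $i(1)$ is largest, and put
\[
z=\max\{i(1),\tfrac12\}\in[\tfrac12,1],\qquad y=\sum_{k\ne1}i(k),\qquad w=\max\{y,z\}.
\]
For $k\ne1$, we have $h(\{k\})\ge i(1)+y-i(k)\ge\max\{i(1),y\}$. The function $\theta$ is nondecreasing and vanishes on $[0,1/2]$, so $\theta(h(\{k\}))\ge\theta(w)\ge\theta(z)$. Convexity of the exponential on $[0,z]$ gives $K^{i(k)}\le1+2i(k)K^z$. Therefore
\[
\sum_kK^{b(k)}\le\big(K^z+K^{1-\theta(z)}\big)+2w\,K^{z-\theta(w)}.
\]
The expression in parentheses is convex in $z\in[1/2,1]$. Its values at the endpoints are $K+K^{1/2}$ and $K+K^{2/3}$, so it is at most $K+K^{2/3}$.

It remains to bound the last term by $2K^{2/3}$. If $w\le1$, this follows from $z-\theta(w)\le w-\theta(w)=(w+1)/3\le2/3$. If $w>1$, then $z\le1$ and $K^{2/3}\ge e$ give
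\[
w\,K^{z-\theta(w)}\le K^{2/3}\,w\,K^{-2(w-1)/3}\le K^{2/3}\,w\,e^{1-w}\le K^{2/3}.\qedhere
\]
\end{proof}

\end{document}
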